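# Sequential Information Design Without a Clock: Learning While Being Exactly Persuasive

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender recommends actions to farsighted receivers in a *sequential decision making* (SDM) problem whose chance probabilities must be learned from bandit feedback. Existing algorithms either let the receivers lose by obeying, or have guarantees that depend on the receivers' beliefs. We prove that both drawbacks disappear when the receivers do not know their place in line.

For *every* SDM problem and *every* common belief about its chance probabilities, there is an *exactly* persuasive learning algorithm whose regret bound does not depend on the belief. With aligned utilities, the regret is $\tilde O(\sqrt T)$ and polynomial in the number of unknown parameters. This covers episodic Markov decision processes. With arbitrary utilities, the regret against a robust version of the optimal signaling scheme is $\tilde O(T^{2/3})$. Both exponents are optimal.

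For $K$-armed bandits we obtain regret $O(\sqrt{KT})$, the minimax rate without any incentive constraint. If the receivers know their round up to a window of length $W$, the optimal regret is $\Theta(T\min\{1,\sqrt{K/W}\})$.

## 1 Introduction

In Bayesian persuasion [Kamenica and Gentzkow, 2011], a *sender* steers a *receiver* by choosing what to disclose. A recommendation has an effect only if it is *persuasive*, meaning that following it is in the receiver's interest.

Bernasconi et al. [2022] consider a farsighted receiver in an SDM problem, and a sender who must learn the *prior*, that is, the probabilities of the chance events. They prove that no algorithm is persuasive in all rounds with high probability. They therefore bound the receiver's cumulative loss and assume that the receiver obeys anyway. Under bandit feedback this assumption matters, because the sender's data come from obedience.

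The literature on *incentivized exploration* requires exact obedience, evaluated under a common belief about the unknown parameters. We call this belief the *hyper-prior*. Some hyper-priors prevent learning altogether, even with two actions. The known regret bounds therefore need explorability assumptions and contain constants that depend on the hyper-prior.

We show that the second obstacle comes from the assumption that receivers know their round. Without that assumption, learning and exact persuasiveness are always compatible.

**Original contributions.** Our main result is an exactly persuasive exploration algorithm for an arbitrary hyper-prior (Theorem 1). After $n$ rounds, it knows an $\tilde O(n^{-1/2})$-optimal response of the receiver to all signaling schemes at once. The algorithm pays for each exploratory recommendation with the discoveries that follow it. The accounts balance exactly because it explores according to the stationary distribution of a suitable Markov chain.

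We derive regret $\tilde O(\sqrt T)$ for aligned utilities (Theorem 2) and $\tilde O(T^{2/3})$ for arbitrary ones (Theorem 3). For $K$-armed bandits, a different construction gives $O(\sqrt{KT})$, even if the receivers know their round up to a factor of two (Theorem 4). Lower bounds determine the cost of a more precise clock (Theorem 5) and show that the exponent $2/3$ is necessary (Theorem 6).

The algorithms use the hyper-prior. The bandit algorithm runs in polynomial time when the hyper-prior is listed explicitly. The general algorithm is a finite backward induction, and we do not claim that it is efficient.

**Related works.** Zu et al. [2021] learn persuasively in non-sequential problems, where feedback does not depend on the receiver's action. For sequential problems, Bacchiocchi et al. [2024] and Gan et al. [2023b] follow Bernasconi et al. [2022] in allowing sublinear violations.

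Incentivized exploration originates with Kremer et al. [2014] and Che and Hörner [2018]. Mansour et al. [2015] obtain regret $C\sqrt T$, with $C$ depending on the hyper-prior. They ask for constants that are independent of it and polynomial in $K$. Theorem 4 gives such a bound when the round is hidden, and Theorem 5 shows that hiding it is necessary. Sellke and Slivkins [2021] study the sample complexity for independent arms, Mansour et al. [2016] allow misaligned utilities, and Simchowitz and Slivkins [2021] explore Markov decision processes in exponentially many episodes. These works either assume explorability or restrict attention to what is explorable.

Kremer et al. [2014] already discuss uncertainty about one's position for two deterministic actions, and Gershkov and Szentes [2009] use it in voting. The closest work is by Ramalingam et al. [2026], who connect uncertain arrival times to swap regret in bandits. Their algorithms need not know the agents' beliefs, but they give approximate incentives and impose conditions on those beliefs. Exact incentives do not follow by rounding. Replacing a recommendation with a slightly better one changes the data collected, and hence the incentives of all later recommendations.

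We borrow several tools. Stationary distributions are used to balance incentive constraints by Hart and Schmeidler [1989] and Blum and Mansour [2007]. Lemma 3 is a standard counting argument in the style of Jaksch et al. [2010]. Section 6 combines monotone bandit allocations [Babaioff et al., 2015], the utility integral of Myerson [1981], an index similar to MOSS [Audibert and Bubeck, 2009], and a welfare argument in the style of Vetta [2002].

## 2 Preliminaries

### 2.1 SDM problems and signaling schemes

We use the model of Bernasconi et al. [2022]. An SDM problem is a finite tree with chance nodes, decision nodes, and a set $\mathcal Z$ of terminal nodes. Decision nodes are partitioned into the receiver's information sets, with perfect recall. The sender sees the current node. The utilities of the receiver and the sender are $u,f:\mathcal Z\to[0,1]$.

A *prior* assigns a distribution to each chance node. A *signaling scheme* assigns a distribution over recommended actions to each decision node. We write both in sequence form: $\mu[z]$ is the product of the chance probabilities on the path to $z$, and $\phi[z]$ is the product of the recommendation probabilities.

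Priors then form a convex set. Schemes form a polytope $\Phi$, the convex hull of the finite set $\Pi$ of deterministic schemes. An obedient receiver reaches $z$ with probability $P^\phi_\mu(z)=\mu[z]\phi[z]$. The expected utilities
$$U(\phi,\mu)=\sum_z P^\phi_\mu(z)u(z),\qquad F(\phi,\mu)=\sum_z P^\phi_\mu(z)f(z)$$
are bilinear.

We allow chance nodes to share parameters. They are partitioned into $M\ge1$ *classes*, and all nodes of class $k$ have the same distribution $p_k$ on at most $B$ outcomes. A path contains at most $D$ chance nodes and meets each class at most once. Let $\Theta$ be the set of priors of this form.

Singleton classes give the original model. An episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $D$, and binary rewards has $M=SAD$ and $B=2S$, although its tree is exponentially large.

### 2.2 Deviation policies

A *deviation policy* (DP) obeys until the current pair of information set and recommendation belongs to a designated set. From there on, it ignores the sender and plays a pure strategy, which may depend on that pair. The sender falls silent after a deviation, so by linearity these finitely many policies are the only deviations that matter.

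For a DP $d$, let $\phi^d\in\Phi$ be the scheme that recommends what $d$ would do against $\phi$.

**Lemma 1.** *The map $\phi\mapsto\phi^d$ is linear and sends $\Pi$ into $\Pi$. For all DPs $d,d'$, there is a DP $d''$ such that $(\phi^d)^{d'}=\phi^{d''}$ for every $\phi$.*

A scheme $\phi$ is *persuasive for $\mu$* if $U(\phi^d,\mu)\le U(\phi,\mu)$ for every $d$. Let $\mathrm{OPT}(\mu)$ be the maximum of $F(\phi,\mu)$ over such schemes.

## 3 Learning to persuade without a clock

The true prior $\mu^\star$ is drawn once from a commonly known hyper-prior $\mathcal P$, an arbitrary distribution on $\Theta$. In each round $t\in[T]$, the sender announces a scheme $\phi_t$ to a new receiver, the SDM problem is played, and the sender observes the terminal node.

The rounds are partitioned into consecutive *windows*. Receivers know the algorithm and their window, and they arrive in uniformly random order within the window. They do not observe other rounds. Unless stated otherwise, the only window is $[T]$.

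**Definition 1 (Persuasive algorithm).** An algorithm is *persuasive* if the following holds for every window, with $\tau$ an independent uniform round of that window: almost surely, $\phi_\tau$ is persuasive for $\mathbb E[\mu^\star\mid\phi_\tau]$.

By bilinearity, this says that $\mathbb E[U(\phi_\tau,\mu^\star)-U(\phi_\tau^d,\mu^\star)\mid\phi_\tau]\ge0$ for every $d$. Obedience is thus an exact Bayes–Nash equilibrium. The condition accounts for whatever the announced scheme reveals about the round. Windows of length one give the usual Bayesian incentive compatibility.

Averaging over $\mathcal P$ is necessary. With two actions whose order is unknown, the first recommendation is wrong with positive probability under one of the two orders.

The sender's and the receivers' regrets are
$$R_T=\mathbb E\sum_t\big(\mathrm{OPT}(\mu^\star)-F(\phi_t,\mu^\star)\big),\qquad V_T=\mathbb E\sum_t\max_d\big(U(\phi_t^d,\mu^\star)-U(\phi_t,\mu^\star)\big).$$
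Here $V_T$ measures what the receivers could gain if they knew $\mu^\star$.

When $f\neq u$, ties can put $\mathrm{OPT}$ out of reach. Suppose that action $a$ gives the receiver $1/2$, and that the mean of $b$ is $1/2$ or $0$ with equal probability. The sender gets $1$ from $b$ and $0$ from $a$. No persuasive algorithm ever tries $b$, so $R_T=T/2$.

For misaligned utilities we therefore use a robust benchmark, following Gan et al. [2023a] and Chen and Lin [2023]. Call $d$ *$\delta$-optimal* for $(\phi,\mu)$ if $U(\phi^d,\mu)\ge\max_{d'}U(\phi^{d'},\mu)-\delta$. For $\kappa\ge1$, let
$$\mathrm{OPT}_\delta(\mu)=\sup_{\phi\in\Phi}\ \min_{d\ \delta\text{-optimal}}F(\phi^d,\mu),\qquad \mathrm{OPT}^\kappa(\mu)=\inf_{\delta\ge0}\big\{\mathrm{OPT}_\delta(\mu)+\kappa\delta\big\}.$$
Let $R_T^\kappa$ be the sender's regret with $\mathrm{OPT}^\kappa$ in place of $\mathrm{OPT}$.

**Lemma 2.** *We have $\mathrm{OPT}_{1/\kappa}\le\mathrm{OPT}^\kappa\le\mathrm{OPT}$. Moreover, $\mathrm{OPT}^\kappa(\mu)=\mathrm{OPT}(\mu)$ if some scheme makes every DP that is not the identity on $\Phi$ lose at least $1/\kappa$ under $\mu$.*

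All proofs are in the appendices.

## 4 Persuasive exploration is always possible

### 4.1 Menus and widths

Fix a finite set of *options*, partitioned into *menus*. Each option $a$ carries a scheme $\phi_a$, and we write $a$ in place of $\phi_a$ in $U$, $F$, and $P$. We require that, for every option $a$ and DP $d$, some option in the menu of $a$ carries $\phi_a^d$. By Lemma 1, $\Pi$ is a valid menu, and so is $\{\phi^d\}_d$ for any $\phi$.

A procedure that plays options $a_1,\dots,a_n$ is *obedient* if
$$\mathbb E\sum_{t=1}^n\mathbf 1\{a_t=b\}\big(U(b,\mu^\star)-U(b',\mu^\star)\big)\ge0\quad\text{for all }b,b'\text{ in the same menu.}\tag{1}$$
Summing (1) over the options that carry a given scheme shows that an obedient procedure is persuasive on these $n$ rounds.

A *history* $H$ lists the options played and the terminal nodes observed. The posterior mean $\mu_H=\mathbb E[\mu^\star\mid H]$ does not depend on how the options were selected. For an option $a$ in menu $C$, define
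$$v_H(C)=\max_{b\in C}U(b,\mu_H),\qquad g_H(a)=v_H(C)-U(a,\mu_H).$$
The option is *greedy* if its gap $g_H(a)$ is zero. Set
$$\iota=B+\ln(2MT^2),\quad \beta=28D\iota,\quad m=\lfloor M\log_2(T+1)\rfloor+1,\quad \Gamma=676\,m^3\beta=\tilde O(M^3DB).$$

Let $N_k$ be the number of visits to class $k$ in $H$, and let $\hat p_k$ be the empirical distribution of the outcomes. Writing $\mathrm{TV}$ for total variation distance, define
$$\Theta_H=\Big\{\mu\in\Theta:\mathrm{TV}(p_k,\hat p_k)\le\sqrt{\iota/(2N_k)}\text{ whenever }N_k\ge1\Big\},\qquad w_H(a)=\sup_{\mu,\mu'\in\Theta_H}\mathrm{TV}(P^a_\mu,P^a_{\mu'}).$$
A *batch* is a run of consecutive rounds with the same option $a$, and different batches are disjoint. A batch starting at $H$ is *informative* if its length is at least $\beta/w_H(a)^2$.

**Lemma 3.** *Fix $\mu^\star\in\Theta$ and any way of selecting options for at most $T$ rounds. With probability at least $1-1/T$, we have $\mu^\star\in\Theta_H$ at every history that occurs, and fewer than $m$ informative batches are completed.*

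### 4.2 Paying for one batch

Suppose that $n\ge2m$ rounds are available. Put
$$N=\lfloor n/(2m)\rfloor,\qquad \epsilon=\sqrt{\beta/N},\qquad \ell(g)=\big\lceil\beta/(\epsilon+g)^2\big\rceil\le N.$$
An option is *open* at $H$ if $w_H(a)>\epsilon+g_H(a)$. Let $\mathcal A_H$ be the set of open options. The batch of an open option $a$ has length $\ell(g_H(a))$, so it is informative.

An open greedy option can be explored for free. Suppose instead that there are open options, but none is greedy. Then every menu contains an option that is not open. For a later history $H'$, define the *discovery*
$$\gamma_H(H')=\max_C\Big[v_{H'}(C)-\max_{b\in C\setminus\mathcal A_H}U(b,\mu_{H'})\Big]\ge0 .$$
It measures how far an option that was open at $H$ has overtaken the non-open options of its menu.

**Lemma 4 (Repayment).** *Suppose that each $a\in\mathcal A_H$ comes with a distribution over later histories $H'$, with expectation $\mathbb E_a$, such that $G_a:=\mathbb E_a[\gamma_H(H')]>2\epsilon$. Then there are a distribution $q$ supported on $\mathcal A_H$ and a rule $\hat b(a,H')$ such that, for all $b,b'$ in the same menu,*
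$$q_b\,\ell(g_H(b))\big(U(b,\mu_H)-U(b',\mu_H)\big)+N\sum_a q_a\,\mathbb E_a\Big[\mathbf 1\{\hat b=b\}\big(U(b,\mu_{H'})-U(b',\mu_{H'})\big)\Big]\ge0.\tag{2}$$

In words, a batch drawn from $q$ and $N$ later rounds of $\hat b$ are obedient when taken together. The rule $\hat b$ selects a discovered option, with a concave penalty on its old gap. The distribution $q$ is stationary for the chain that moves from the option explored to the option discovered.

### 4.3 The exploration algorithm

One batch may discover nothing, because its value may appear only after many further batches. We therefore measure discoveries at the end of the whole exploration. The rule below is defined by backward induction on the number of completed batches, with ties broken in a fixed way.

> **Algorithm 1 (Persuasive exploration for $n$ rounds).** Start from the empty history. At a history $H$:
>
> 1. If $m$ batches have been completed, or no option is open, stop.
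> 2. Otherwise, if a greedy option is open, run its batch and continue.
> 3. Otherwise, for each open $a$, let $H'$ be the random history at which this rule would stop if it continued after the batch of $a$. If $G_a\le2\epsilon$ for some open $a$, stop.
> 4. Otherwise, draw $a\sim q$ as in Lemma 4, record the *debt* $(H,a)$, run the batch of $a$, and continue.
>
> After stopping at $H'$, repay each debt by playing its option $\hat b(a,H')$ for $N$ rounds. Fill the remaining rounds with an option that is greedy at $H'$. Output $H'$.

Batches and repayments take at most $2mN\le n$ rounds. If $n<2m$, the algorithm simply plays a greedy option throughout and outputs the empty history.

The danger is that Step 3 stops too early. However, a stop certifies that one forced batch, followed by the algorithm, would gain only $O(\epsilon)$. Forcing can be repeated at most $m$ times, so the total loss is $O(m\epsilon)$ regardless of the number of options.

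**Theorem 1.** *For every hyper-prior, family of menus, and $n\le T$, Algorithm 1 is obedient. Let $H$ be its output. There is a random variable $\Delta\ge0$ with $\mathbb E[\Delta]\le\sqrt{\Gamma/n}$ such that, simultaneously for every menu $C$ and every $a\in C$ that is greedy at $H$,*
$$U(a,\mu^\star)\ge\max_{b\in C}U(b,\mu^\star)-\Delta,\qquad |F(a,\mu^\star)-F(a,\mu_H)|\le\Delta.$$

## 5 Learning in general SDM problems

### 5.1 Aligned utilities

Let *epoch* $k\ge0$ consist of the rounds $t\le T$ with $\lfloor\log_2t\rfloor=k$. In each epoch, run Algorithm 1 afresh with the single menu $\Pi$, using the current posterior as the hyper-prior. Obedience itself bounds the cost of exploration, since the receivers could always switch to the best scheme found in the previous epoch.

**Theorem 2.** *If $f=u$, then for every hyper-prior there is a persuasive algorithm with*
$$V_T\le R_T\le1+5\sqrt{\Gamma T}=\tilde O\big(\sqrt{M^3DBT}\big).$$
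*It remains persuasive if receivers are told their epoch and all that happened in earlier epochs.*

For MDPs with total reward normalized to $[0,1]$, the bound is $\tilde O(S^2A^{3/2}D^2\sqrt T)$. Rewards and transitions may be arbitrarily correlated under the hyper-prior. A receiver who is told the recommended policy cannot gain by switching to any other policy.

### 5.2 Arbitrary utilities

Now use one menu $\{\phi^d\}_d$ for each $\phi$ in a fine net of $\Phi$. Run Algorithm 1 once. Then play the greedy option that is best for the sender under the posterior.

**Theorem 3.** *For all utilities, every hyper-prior, and every $\kappa\ge1$, there is a persuasive algorithm with*
$$\max\{R^\kappa_T,V_T\}\le3(\kappa^2\Gamma)^{1/3}T^{2/3}+5.$$

Bernasconi et al. [2022] obtain this exponent when their two regrets are balanced, under the assumption that the receiver obeys. Here obedience is optimal for the receivers.

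## 6 Learning in bandits at no cost

A *$K$-armed bandit* is an SDM problem with $f=u$ and one decision node, whose $K$ actions (*arms*) each lead to a chance node and then to a terminal node. Let $\theta_a$ be the mean utility of arm $a$ under $\mu^\star$, and let $\theta^\star=\max_a\theta_a$. The sender converts each observed utility into a binary *reward* with the same mean.

Our algorithm assigns arms to $L=4K$ *slots*, possibly with repetitions. A scheduler then treats the slots as unrelated arms.

**The scheduler.** It takes a length $n$ and a *reserve* $v\in[0,1]$. Let $j_0\ge0$ be the least integer with $4^{j_0}\ge n/L$. When a slot has been pulled $4^j$ times, $j\ge0$, it receives the score
$$s_j=(\text{mean of its first }4^j\text{ rewards})+2^{-j}[j_0-j]^+.$$
The *priority* of a slot is the minimum of $1$ and its scores so far. The reserve has priority $v$. In each round the scheduler selects the highest priority, breaking ties in a fixed order.

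Suppose that the slots have means $x\in[0,1]^L$. Let $\psi_i(x)$ be the expected number of pulls of slot $i$, and define
$$\Psi_i(x)=\int_0^{x_i}\psi_i(y,x_{-i})\,dy,\qquad \bar x=\max\{v,x_1,\dots,x_L\},\qquad \rho=32\sqrt{Ln}.$$

**Lemma 5.** *For every $x$:*

1. *$\psi_i$ is nondecreasing in $x_i$.*
2. *If the reserve is counted as having mean $v$, the scheduler's expected regret against $\bar x$ is at most $\rho$.*
3. *$\sum_i\Psi_i(x)\le n(\bar x-v)+\rho$.*
4. *$\Psi_i(y,x_{-i})\ge\frac n2(y-\bar x)-\rho$ for every $y\in[0,1]$.*

A receiver is more likely to be served by a slot when its mean is high. A recommendation is therefore evidence in favor of the arm, and the convex function $\Psi_i$ accounts for this evidence.

> **Algorithm 2 (Persuasive bandits).** In epoch $0$, recommend an arm with the largest expected mean. In each later epoch, let $n$ be its length and $v$ the average reward of the previous epoch.
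>
> 1. Consider the $L$-player game in which player $i$ chooses an arm $a_i$ and receives the posterior expectation of $\Psi_i(\theta_{a_1},\dots,\theta_{a_L})$. Draw $(a_1,\dots,a_L)$ from any correlated equilibrium of this game.
> 2. Run the scheduler. When it selects slot $i$, recommend $a_i$ and credit the reward to that slot. When it selects the reserve, recommend an arm with the largest current posterior mean.

**Theorem 4.** *For every hyper-prior, Algorithm 2 is persuasive and has $R_T=O(\sqrt{KT})$, with an absolute constant. It remains persuasive if receivers are told their epoch and all that happened in earlier epochs. If the instance is rational and $\mathcal P$ is given as a finite list, its expected running time is polynomial in $T$ and the input size.*

## 7 Lower bounds

The first bound shows that, in the worst case, the sender can learn only as much as one window allows.

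**Theorem 5.** *Let $K\ge2$, and let all windows have length $W$. The supremum over $K$-armed bandits and hyper-priors of the least regret of a persuasive algorithm is*
$$\Theta\big(T\min\{1,\sqrt{K/W}\}\big).$$

The case $W=1$ recovers the impossibility of learning when rounds are known. The case $W=T$ shows that Theorem 4 is optimal, as is the exponent of $T$ in Theorem 2.

The second bound concerns misaligned utilities. The lower bound of Bernasconi et al. [2022] does not apply here, because our incentive constraint is averaged over the hyper-prior.

**Theorem 6.** *There is a fixed tree with fixed utilities such that, for every $T$, some hyper-prior forces $R_T=R_T^{16}\ge T^{2/3}/28$ for every persuasive algorithm.*

Two questions remain open. One is whether Theorem 2 can match the unconstrained dependence on the size of the problem, as Theorem 4 does for bandits. The other is whether its guarantee can be achieved in polynomial time.

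## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *JACM*, 2015.
- F. Bacchiocchi, F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Markov persuasion processes: Learning to persuade from scratch. arXiv:2402.03077, 2024.
- M. Bernasconi, M. Castiglioni, A. Marchesi, N. Gatti, and F. Trovò. Sequential information design: Learning to persuade in the dark. arXiv:2209.03927, 2022.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- Y.-K. Che and J. Hörner. Recommender systems as mechanisms for social learning. *QJE*, 2018.
- Y. Chen and T. Lin. Persuading a behavioral agent: Approximately best responding and learning. arXiv:2302.03719, 2023.
- J. Gan, M. Han, J. Wu, and H. Xu. Robust Stackelberg equilibria. *EC*, 2023a.
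- J. Gan, R. Majumdar, D. Mandal, and G. Radanovic. Stochastic principal-agent problems: Efficient computation and learning. arXiv:2306.03832, 2023b.
- A. Gershkov and B. Szentes. Optimal voting schemes with costly information acquisition. *JET*, 2009.
- S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 1989.
- T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- A. X. Jiang and K. Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. *Games and Economic Behavior*, 2015.
- E. Kamenica and M. Gentzkow. Bayesian persuasion. *AER*, 2011.
- I. Kremer, Y. Mansour, and M. Perry. Implementing the "wisdom of the crowd". *JPE*, 2014.
- Y. Mansour, A. Slivkins, and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. arXiv:1502.04147, 2015.
- Y. Mansour, A. Slivkins, V. Syrgkanis, and Z. S. Wu. Bayesian exploration: Incentivizing exploration in Bayesian games. arXiv:1602.07570, 2016.
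- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- R. Ramalingam, O. Bastani, and A. Roth. Prior-agnostic incentive-compatible exploration. arXiv:2602.20465, 2026.
- M. Sellke and A. Slivkins. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *EC*, 2021.
- M. Simchowitz and A. Slivkins. Exploration and incentives in reinforcement learning. arXiv:2103.00360, 2021.
- A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.
- Y. Zu, K. Iyer, and H. Xu. Learning to persuade on the fly: Robustness against ignorance. arXiv:2102.10156, 2021.

## A Proofs omitted from Sections 2 and 3

**Proof of Lemma 1.** Fix the chance outcomes on a path. A receiver using $d$ follows this path either by obeying throughout, or by quitting at one of its nodes with a continuation strategy that stays on the path. These events are disjoint, and the probability of each is zero or a sequence-form coordinate of $\phi$. Hence $\phi^d$ is linear in $\phi$. It is deterministic when $\phi$ is.

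By linearity, it suffices to check composition on deterministic schemes. Feed the actions of $d$ to $d'$ as recommendations. The composite obeys until the first pair at which $d$ or $d'$ quits. If $d'$ quits, the composite plays a pure strategy from then on. If $d$ quits, its later actions depend only on that pair and on the information sets reached. By perfect recall, the same holds for the actions of $d'$. In both cases the composite is a DP. ∎

**Proof of Lemma 2.** The function $\mathrm{OPT}_\delta$ is nonincreasing in $\delta$, and $\kappa\delta\ge1$ for $\delta\ge1/\kappa$. This gives the first inequality. If $d$ is $0$-optimal, then $\phi^d$ is persuasive by Lemma 1. Hence $\mathrm{OPT}^\kappa\le\mathrm{OPT}_0\le\mathrm{OPT}$.

Let $\phi^\circ$ be the scheme in the statement, and let $\phi^\star$ attain $\mathrm{OPT}(\mu)$. For $\kappa\delta<\lambda\le1$, every non-identity DP loses more than $\delta$ against $(1-\lambda)\phi^\star+\lambda\phi^\circ$. So $\mathrm{OPT}_\delta(\mu)\ge\mathrm{OPT}(\mu)-\lambda$. Letting $\lambda\downarrow\kappa\delta$ gives $\mathrm{OPT}_\delta(\mu)+\kappa\delta\ge\mathrm{OPT}(\mu)$. This inequality is trivial when $\kappa\delta\ge1$. ∎

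## B Proofs omitted from Section 4

**Proof of Lemma 3.** The successive outcomes of class $k$ are independent draws from the true distribution $p^\star_k$. By Hoeffding's inequality and a union bound over sets of outcomes, the constraint defining $\Theta_H$ fails for a given $k$ and a given number of visits with probability at most $2^Be^{-\iota}$. Hence $\mu^\star\in\Theta_H$ throughout, except with probability $MT2^Be^{-\iota}\le1/(2T)$.

Let $x_k(a)$ be the probability under $P^a_{\mu^\star}$ of meeting class $k$. Let $\bar N_k$ be the sum of $x_k(a_t)$ over the rounds so far. A Bernoulli variable $X$ with mean $x$ satisfies $\mathbb Ee^{-X}\le e^{-x/2}$, so $\exp(\bar N_k/2-N_k)$ is a supermartingale. By Ville's inequality, $\bar N_k\le2N_k+2\iota$ for all $k$ and at all times, except with probability $Me^{-\iota}\le1/(2T)$.

Assume that both events hold. Since $1+\bar N_k\le 2N_k+3\iota$, every $\mu\in\Theta_H$ satisfies
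$$\mathrm{TV}(p_k,p_k^\star)^2\le\min\{1,2\iota/N_k\}\le\frac{7\iota}{1+\bar N_k}.$$
Coupling the two paths until they first differ gives $\mathrm{TV}(P^a_\mu,P^a_{\mu^\star})\le\sum_kx_k(a)\mathrm{TV}(p_k,p_k^\star)$. The triangle inequality, Cauchy–Schwarz, and $\sum_kx_k(a)\le D$ now yield
$$w_H(a)^2\le\beta\sum_k\frac{x_k(a)}{1+\bar N_k}.$$

An informative batch of length $r$ therefore multiplies $\prod_k(1+\bar N_k)$ by at least $1+r\sum_kx_k(a)/(1+\bar N_k)\ge2$. This product starts at $1$, never decreases, and is at most $(T+1)^M<2^m$. ∎

**Proof of Lemma 4.** Write $g=g_H$ and $\gamma=\gamma_H(H')$. Define $c(y)=\int_0^y\ell(s)\,ds$. Since $\ell$ is nonincreasing,
$$c(y)-c(y')\ge\ell(y)(y-y')\qquad\text{for }y,y'\in[0,1].\tag{3}$$
Also, $0\le c(y)\le\beta/\epsilon+1=N\epsilon+1\le2N\epsilon$ on $[0,1]$.

Given $a$ and $H'$, let $C$ be a menu attaining the maximum in $\gamma$. Set
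$$\lambda=\frac{\gamma}{NG_a},\qquad \hat b(a,H')\in\arg\max_{b\in C}\big\{U(b,\mu_{H'})-\lambda\,c(g(b))\big\}.$$

Suppose that $\gamma>0$. Since $G_a>2\epsilon$, every penalty $\lambda c(g(b))$ is smaller than $\gamma$. The maximum above thus exceeds
$$v_{H'}(C)-\gamma=\max_{b\in C\setminus\mathcal A_H}U(b,\mu_{H'}),$$
so $\hat b$ is open. It follows that
$$Q_{ab}:=N\,\mathbb E_a\big[\lambda\mathbf 1\{\hat b=b\}\big]=\mathbb E_a\big[\gamma\mathbf 1\{\hat b=b\}\big]/G_a$$
vanishes for $b\notin\mathcal A_H$ and defines a stochastic matrix on $\mathcal A_H$. Let $q$ be a stationary distribution of $Q$, extended by zero to the other options.

For any $b'$ in the menu of $\hat b$, the optimality of $\hat b$ and (3) give
$$U(\hat b,\mu_{H'})-U(b',\mu_{H'})\ge\lambda\,\ell(g(\hat b))\big(g(\hat b)-g(b')\big).$$
The second term of (2) is therefore at least
$$\sum_aq_aQ_{ab}\,\ell(g(b))\big(g(b)-g(b')\big)=q_b\,\ell(g(b))\big(U(b',\mu_H)-U(b,\mu_H)\big).$$
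This is the negative of the first term. ∎

**Proof of Theorem 1.** If $n<2m$, playing a greedy option is obedient, and $\Delta=1$ works. Assume $n\ge2m$.

*Obedience.* Assign to each history at which a batch starts the rounds of that batch and of its repayment, if any. Condition on reaching such a history $H$, and consider the contribution of its rounds to (1).

In Step 2, the contribution is nonnegative because the option is greedy. In Step 4, the draw from $q$ is independent of $\mu^\star$ given $H$. The final history $H'$ has exactly the law used in Step 3, and $\mathbb E[\mu^\star\mid H']=\mu_{H'}$. The contribution is therefore the left side of (2), which is nonnegative.

The number of filling rounds is determined by $H'$, and their option is greedy at $H'$. Their contribution is also nonnegative. Summing proves (1).

*Options that are not open.* For a history $H$, put
$$\pi_H=\mathbb P(\mu^\star\notin\Theta_H\mid H),\qquad X_H=\epsilon+\pi_H+\mathbf 1\{\mu^\star\notin\Theta_H\}.$$
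The law $P^b_{\mu_H}$ is the posterior average of $P^b_\mu$. If $\mu^\star\in\Theta_H$, it is thus within $w_H(b)+\pi_H$ of $P^b_{\mu^\star}$ in total variation. If $\mu^\star\notin\Theta_H$, then $X_H\ge1$. In both cases, every $b\in C\setminus\mathcal A_H$ satisfies
$$\mathrm{TV}(P^b_{\mu^\star},P^b_{\mu_H})\le g_H(b)+X_H,\qquad\text{and hence}\qquad U(b,\mu^\star)\le v_H(C)+X_H.\tag{4}$$

*A forced process.* For the analysis only, follow Steps 1–4 without repayments, with one change. Whenever Step 3 stops, run the batch of an option with $G_a\le2\epsilon$ and resume.

Let $H_1,\dots,H_J$ be the successive histories at which the rule stops. Then $H_1$ is distributed, jointly with $\mu^\star$, as the output of the algorithm. The last stop occurs in Step 1, and $J\le m+1$.

All batches of this process are informative, and they take at most $mN\le T$ rounds. Let $\mathcal E$ be the event that $m$ batches are completed. Lemma 3 and $1/T\le\epsilon$ give
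$$\mathbb P(\mathcal E)\le\epsilon,\qquad \mathbb E\big[\mathbf 1\{j\le J\}X_{H_j}\big]\le\epsilon+2/T\le3\epsilon\quad\text{for each }j.\tag{5}$$

For $j<J$, write $\gamma_j=\gamma_{H_j}(H_{j+1})$. The choice of the forced batch gives $\mathbb E[\gamma_j\mid H_j]\le2\epsilon$. Take the conditional expectation of the second inequality in (4) given $H_{j+1}$, and use the definition of $\gamma_j$. For every menu $C$, this yields
$$v_{H_{j+1}}(C)\le v_{H_j}(C)+\gamma_j+\mathbb E[X_{H_j}\mid H_{j+1}].$$
Outside $\mathcal E$, no option is open at $H_J$. So (4) also gives
$$\max_{b\in C}U(b,\mu^\star)\le v_{H_J}(C)+X_{H_J}+\mathbf 1_{\mathcal E}.$$

The error terms in these inequalities are nonnegative and do not depend on $C$. Telescoping and using (5), the variable
$$Y=\max_C\Big[\max_{b\in C}U(b,\mu^\star)-v_{H_1}(C)\Big]^+$$
satisfies $\mathbb EY\le2m\epsilon+3(m+1)\epsilon+\epsilon$.

Let $Z$ be the maximum of $\mathrm{TV}(P^a_{\mu^\star},P^a_{\mu_{H_1}})$ over the options that are greedy at $H_1$. Outside $\mathcal E$, none of them is open, since otherwise Step 2 would apply. By (4), $Z\le X_{H_1}+\mathbf 1_{\mathcal E}$, so $\mathbb EZ\le4\epsilon$.

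The variable $\Delta=Y+Z$ satisfies both inequalities of the theorem. Finally, $N\ge n/(4m)$ gives
$$\mathbb E\Delta\le(5m+8)\epsilon\le13m\epsilon\le26\sqrt{m^3\beta/n}=\sqrt{\Gamma/n}.\qquad∎$$

## C Proofs omitted from Section 5

**Proof of Theorem 2.** By Theorem 1, each epoch is obedient conditionally on the earlier epochs. This gives both claims about persuasiveness.

A scheme that maximizes $U(\cdot,\mu)$ is persuasive for $\mu$. Since $f=u$, it follows that $\mathrm{OPT}(\mu)=\max_{\pi\in\Pi}U(\pi,\mu)$ and that $V_T\le R_T$.

Fix $k\ge1$, and let $a$ be greedy at the output of epoch $k-1$. By Theorem 1,
$$\mathbb E[\mathrm{OPT}(\mu^\star)-U(a,\mu^\star)]\le\sqrt{\Gamma/2^{k-1}}.$$
The option $a$ is determined before epoch $k$ starts. Apply (1) to that epoch, conditionally on the past, with $b'=a$, and sum over $b$. This shows that the expected average utility in epoch $k$ is at least $\mathbb EU(a,\mu^\star)$.

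The regret of epoch $k$ is therefore at most $2^k\sqrt{\Gamma/2^{k-1}}$. Summing over $k\ge1$ with $2^k\le T$ gives at most $5\sqrt{\Gamma T}$. Epoch $0$ contributes at most $1$. ∎

**Proof of Theorem 3.** Let $\eta=1/(\kappa T)$. By compactness and Lemma 1, there is a finite set $\Phi_0\subset\Phi$ such that each $\phi\in\Phi$ has a net point $\phi_0\in\Phi_0$ with
$$\mathrm{TV}\big(P_\mu^{\phi^d},P_\mu^{\phi_0^d}\big)\le\eta\qquad\text{for all }d\text{ and }\mu.$$
The options are the pairs $(\phi_0,d)$, carrying $\phi_0^d$, with one menu for each $\phi_0$.

Put $\Lambda=(\kappa^2\Gamma)^{1/3}T^{2/3}$ and $n=\min\{T,\lceil\Lambda\rceil\}$. Run Algorithm 1 for $n$ rounds, with output $H$. Then play an option $\hat a$ that maximizes $F(\cdot,\mu_H)$ among those greedy at $H$. Both parts are obedient, so the algorithm is persuasive. If $n=T$, the regret bounds are trivial, so assume $n<T$.

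Fix $\phi\in\Phi$, and let $(\phi_0,d)$ be greedy in the menu of its net point. By Theorem 1, $d$ is $(\Delta+2\eta)$-optimal for $(\phi,\mu^\star)$, and
$$F(\phi^d,\mu^\star)\le F(\phi_0^d,\mu_H)+\Delta+\eta\le F(\hat a,\mu_H)+\Delta+\eta.$$
This holds for every $\phi$. Taking $\delta=\Delta+2\eta$ in the definition of $\mathrm{OPT}^\kappa$ gives
$$\mathrm{OPT}^\kappa(\mu^\star)\le F(\hat a,\mu_H)+2\kappa(\Delta+2\eta).$$
Since $\mathbb EF(\hat a,\mu_H)=\mathbb EF(\hat a,\mu^\star)$, we obtain
$$R_T^\kappa\le n+2\kappa T\sqrt{\Gamma/n}+4\le3\Lambda+5.$$
Finally, no DP gains more than $\Delta$ against $\hat a$ under $\mu^\star$. So $V_T\le n+T\sqrt{\Gamma/n}\le 2\Lambda+1$. ∎

## D Proofs omitted from Section 6

**Proof of Lemma 5.** *Part 1.* Draw all rewards in advance. Each slot, and the reserve, then has a nonincreasing sequence of priorities, one for each potential pull. The scheduler selects the $n$ highest entries of these sequences. Couple the rewards of slot $i$ so that they increase with $x_i$. Increasing $x_i$ then raises that slot's entries and leaves the others unchanged, so its number of pulls cannot decrease.

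If $n\le L$, then $\rho\ge n$ and $\sum_i\Psi_i\le\sum_i\psi_i\le n$, so Parts 2–4 are immediate. Assume $n>L$, and put $\xi=2^{-j_0}$. Then $n\xi\le\sqrt{Ln}$ and $L/\xi\le2\sqrt{Ln}$.

*Two estimates.* Let $b_j=2^{-j}[j_0-j]^+$. For a slot with mean $x_i$, Hoeffding's inequality gives, for $y\ge0$,
$$\mathbb P(s_j-x_i\ge y)\le h_j(y):=e^{-2\cdot4^j([y-b_j]^+)^2},\qquad \mathbb P(x_i-s_j\ge y)\le e^{-2\cdot4^j(y+b_j)^2}.$$
For $j\le j_0$, we have $\int_0^\infty h_j\le2^{-j}(1+j_0-j)$. For $j>j_0$, we have $\int_\xi^\infty h_j\le2^{-j}e^{-2\cdot4^{j-j_0}}$. Summing,
$$\alpha:=1+\sum_{j\ge0}3\cdot4^j\int_\xi^\infty h_j(y)\,dy\le\frac{14}{\xi}.\tag{6}$$
Similarly, $Z_i=\sup_j[x_i-s_j]^+$ satisfies
$$\mathbb EZ_i\le\sum_{j\ge0}2^{-j}e^{-2[j_0-j]^+}\le3\xi.\tag{7}$$
We also use that pulls $4^j+1,\dots,4^{j+1}$ of a slot have priority at most $s_j$.

*Part 2.* Let $Z=Z_i$ for a slot attaining $\bar x$, or $Z=0$ if the reserve attains it. The selected priority is always at least $\bar x-Z$. The regret of a round is thus at most
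$$Z+\xi+[\text{selected priority}-\text{selected mean}-\xi]^+.$$
The last term vanishes for the reserve. For each slot, its expected sum over all potential pulls is at most $\alpha$. By (6) and (7), the total regret is at most $4n\xi+L\alpha\le\rho$.

*Part 3.* A slot is pulled only if its priority is at least $v$. For $y\le v$, this gives $\psi_i(y,x_{-i})\le1+\sum_j3\cdot4^jh_j(v-y)$. The integral over $0\le y\le v-\xi$ is therefore at most $\alpha$. Using Part 1 on the rest of the range,
$$\Psi_i(x)\le\alpha+\psi_i(x)[x_i-v+\xi]^+.$$
Sum over $i$, using $\sum_i\psi_i\le n$ and $L\alpha+n\xi\le\rho$.

*Part 4.* Suppose that slot $i$ has mean $y'\ge\bar x+2\rho/n$. Each round not given to it then costs at least $2\rho/n$, so Part 2 yields $\psi_i(y',x_{-i})\ge n/2$. Integrate over $y'\in[\bar x+2\rho/n,y]$. If this interval is empty, the claim follows from $\Psi_i\ge0$. ∎

**Proof of Theorem 4.** *Persuasiveness.* Fix an epoch, condition on the earlier ones, and write $x_i=\theta_{a_i}$. Given $\mu^\star$ and the assignment, slot $i$ is pulled $\psi_i(x)$ times in expectation. By Part 1 of Lemma 5, $\Psi_i$ is convex in $x_i$. For arms $a,b$, the contribution of slot $i$ to (1) is thus
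$$\mathbb E\big[\mathbf 1\{a_i=a\}\psi_i(x)(\theta_a-\theta_b)\big]\ge\mathbb E\big[\mathbf 1\{a_i=a\}\big(\Psi_i(x)-\Psi_i(\theta_b,x_{-i})\big)\big]\ge0.$$
The last inequality is the correlated equilibrium condition, because the assignment is independent of $\mu^\star$ given the past. Reserve rounds and epoch $0$ use an arm that is greedy given all the sender's information, so they also contribute nonnegatively.

*Regret.* Let $n_k$ be the length of epoch $k$, and let $\bar\theta_k\le\theta^\star$ be the average true mean of the arms played in it. Put $r_k=\mathbb E[\theta^\star-\bar\theta_k]$. Fix $k\ge1$ and write $n=n_k$.

Each player could deviate to a uniformly random arm. Since $\Psi_i\ge0$, this gives $\mathbb E\Psi_i(x)\ge\mathbb E\Psi_i(\theta^\star,x_{-i})/K$. Sum over the $4K$ players and apply Parts 3 and 4 of Lemma 5:
$$2n\,\mathbb E[\theta^\star-\bar x]-4\rho\le n\,\mathbb E[\theta^\star-v]^++\rho.\tag{8}$$

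The difference $v-\bar\theta_{k-1}$ is an average of $n_{k-1}$ martingale differences, each with variance at most $1/4$. Hence
$$\mathbb E|v-\bar\theta_{k-1}|\le\zeta:=\frac1{2\sqrt{n_{k-1}}},\qquad \mathbb E[\theta^\star-v]^+\le r_{k-1}+\zeta.$$
In a reserve round, the posterior mean of the recommended arm is at least that of $\bar\theta_{k-1}$. The expected total shortfall of the reserve rounds relative to $v$ is therefore at most $n\zeta$.

Combining this with (8), Part 2 of Lemma 5, and $n_{k-1}\ge n_k/2$ gives
$$r_k\le\mathbb E[\theta^\star-\bar x]+\frac\rho n+\zeta\le\frac{r_{k-1}}2+\frac{7\rho}{2n}+\frac{3\zeta}2\le\frac{r_{k-1}}2+226\sqrt{K/n_k}.$$
Since $r_0\le1$, induction gives $r_k\le800\sqrt{K/n_k}$. Thus $R_T=\sum_kn_kr_k=O(\sqrt{KT})$.

*Complexity.* Jiang and Leyton-Brown [2015] prove that an exact correlated equilibrium of polynomial support can be computed in polynomial time under two conditions. The numbers of players and actions must be polynomial, and expected payoffs under product distributions must be computable in polynomial time. The first condition is clear. Our payoffs also have a common denominator of polynomial length, because each $\psi_i$ is a polynomial of degree at most $n$ with integer coefficients.

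For the second condition, fix a prior in the list. Under a product distribution, the priority sequences of the slots are independent. The $s$-th pull of slot $i$ occurs exactly when at most $n-s$ entries of the other sequences outrank it.

Priorities take polynomially many rational values. Dynamic programming over the number of pulls, the number of successes, and the current priority gives the law of the $s$-th entry as a polynomial in $x_i$. For each value of that entry, it also gives the law of the number of outranking entries of each other slot, truncated at $n$. Convolving these laws, summing over $s$, integrating in $x_i$, and averaging over the posterior yields the expected payoff. Posterior updates take polynomial time, and exact sampling takes expected polynomial time. ∎

## E Proofs omitted from Section 7

We use the following standard fact. For $\varepsilon\le1/4$, the Kullback–Leibler divergence between Bernoulli laws with means $1/2-\varepsilon$ and $1/2+\varepsilon$ is at most $16\varepsilon^2$ in either direction. By the chain rule, if two environments differ only in such coins, the divergence between their interaction laws is at most $16\varepsilon^2$ times the expected number of tosses of these coins under the first environment.

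**Proof of Theorem 5.** For the upper bound, run Algorithm 2 in each window, using the current posterior as the hyper-prior. Its regret is $O((T/W)\sqrt{KW})$, and it is also at most $T$.

For the lower bound, put $K'=K-1$ and $\varepsilon=\frac14\min\{1,\sqrt{K'/W}\}$. Rewards are Bernoulli, and arm $0$ has mean $1/2$. Under $\mathbb P_0$, the *risky* arms $1,\dots,K'$ have mean $1/2-\varepsilon$. Under $\mathbb P_i$, the mean of arm $i$ is changed to $1/2+\varepsilon$. The hyper-prior gives weight $7/8$ to $\mathbb P_0$ and $1/(8K')$ to each $\mathbb P_i$.

We show by induction on the windows that a persuasive algorithm almost surely never pulls a risky arm. Assume this for the earlier windows. Let $N_i\le W$ count the pulls of arm $i$ in the current window, and let $\nu_i=\mathbb E_0N_i$. Up to the end of this window,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le16\varepsilon^2\nu_i\le K'\nu_i/W.$$
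The triangle inequality in $L^2$, together with $\|\sqrt{d\mathbb P_i}-\sqrt{d\mathbb P_0}\|_2^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$, gives
$$\sqrt{\mathbb E_iN_i}\le\sqrt{\nu_i}+\sqrt{W\,\mathrm{KL}(\mathbb P_0\|\mathbb P_i)}\le2\sqrt{K'\nu_i}.$$

Persuasiveness against always playing arm $0$ requires
$$0\le\mathbb E\sum_iN_i\big(\theta_i-\tfrac12\big)\le\varepsilon\sum_i\Big(\frac{\mathbb E_iN_i}{8K'}-\frac{7\nu_i}8\Big)\le-\frac{3\varepsilon}8\sum_i\nu_i.$$
So every $\nu_i$ is zero. The laws $\mathbb P_i$ are mutually absolutely continuous, which completes the induction. The regret is therefore $T\varepsilon/8$. ∎

**Proof of Theorem 6.** Let $\varepsilon=T^{-1/3}/4$. Chance selects state $0$, $1$, or $2$ with probabilities $1/2$, $1/4$, and $1/4$. The receiver does not see the state and chooses $a$, $b$, or $c$. The sender receives $1$, $1/2$, or $0$, respectively.

One of states $1$ and $2$ is *low* and the other is *high*. The hyper-prior gives equal weight to the two assignments, denoted $\mathbb P_+$ (state $1$ is low) and $\mathbb P_-$. The receiver's mean utilities are below. The two entries involving $\varepsilon$ are Bernoulli draws, and the others are deterministic.

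| State | $a$ | $b$ | $c$ |
|---|---|---|---|
| $0$ | $1$ | $0$ | $3/4$ |
| low | $0$ | $1$ | $1/2-\varepsilon$ |
| high | $0$ | $1$ | $1/2+\varepsilon$ |

*The benchmark.* Consider the scheme that recommends $c$ with probability $1/2$ in every state, and otherwise recommends $a$ in state $0$ and $b$ elsewhere. Every non-identity DP loses at least $1/16$ against it. By Lemma 2, $\mathrm{OPT}^{16}=\mathrm{OPT}$.

Next, recommend $a$ in state $0$, in the low state, and with probability $2\varepsilon/(1+2\varepsilon)$ in the high state. Recommend $b$ otherwise. After recommendation $a$, the receiver is indifferent between $a$ and $c$ and does not prefer $b$. Recommendation $b$ is also optimal. This scheme is persuasive, so
$$\mathrm{OPT}\ge\frac78+\frac{\varepsilon}{4(1+2\varepsilon)}\ge\frac78+\frac\varepsilon6.$$

*Persuasive algorithms.* Let $x_0,x_{\rm lo},x_{\rm hi}$ be the probabilities of recommending $a$ in the three states, averaged over the rounds and the hyper-prior. Put $y=x_{\rm lo}-x_{\rm hi}$, and let $\nu$ be the expected number of recommendations of $c$.

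Persuasiveness against replacing $a$ with $c$ gives $x_{\rm lo}+x_{\rm hi}\le x_0+2\varepsilon y$. The sender's average utility is therefore
$$\frac12+\frac12\Big(\frac{x_0}2+\frac{x_{\rm lo}+x_{\rm hi}}4\Big)-\frac\nu{2T}\le\frac78+\frac{\varepsilon y}4-\frac\nu{2T}.$$

Let $X\in[-1,1]$ be the average over rounds of the probability that $\phi_t$ recommends $a$ in state $1$, minus the same quantity for state $2$. Then $y=\frac12(\mathbb E_+X-\mathbb E_-X)$, so $|y|\le\mathrm{TV}(\mathbb P_+,\mathbb P_-)$. Under one of the two laws, the expected number of recommendations of $c$ is at most $\nu$. Pinsker's inequality thus gives $y^2\le8\varepsilon^2\nu$.

Since $\varepsilon^3T=1/64$, it follows that $\nu/(2T)\ge4\varepsilon y^2$. The average utility is at most
$$\frac78+\varepsilon\Big(\frac y4-4y^2\Big)\le\frac78+\frac{\varepsilon}{256}.$$
Hence $R_T\ge T\varepsilon(1/6-1/256)\ge T^{2/3}/28$. ∎
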